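# Prediction and a Zero-One Law for Feasible Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fortnow and Lutz showed that the feasible predictability and the feasible dimension of a set of binary sequences are confined to a certain planar region. We show that the standard nonuniform complexity classes can occupy only two points of this region. Call a class *robust* if it is closed under nonuniformly fixing a linear-length prefix and suffix of the input, and also under either symmetric difference or both union and intersection. Examples are P/poly, NP/poly, PSPACE/poly, and nonuniform TC⁰ and NC¹. We prove the following, with no unproven hypothesis.

(i) Every robust class has either predictability 1 and dimension 0, or predictability 1/2 and dimension 1. The zero-one law also holds for strong dimension and within exponential time.

(ii) If NP has positive feasible dimension, then the feasible dimension of NP with $an$ bits of advice tends to 1 as $a\to\infty$.

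(iii) If one feasible martingale succeeds on all sequences within asymptotic Hamming distance $r<1/2$ of a set, then that set has predictability at least $1/2+r$.

From (iii) we deduce that feasible dimension equals the polynomial-time Kolmogorov complexity rate on all sets if and only if every set of rate less than 1 has p-measure 0.

## 1 Introduction

Lutz [15] introduced feasible dimension in order to measure complexity classes more finely than resource-bounded measure can. Fortnow and Lutz [8] related it to an elementary task, that of guessing each bit of a sequence from the bits before it. If $\mathrm{pred_p}(X)$ is the best success rate that polynomial-time predictors can guarantee on a set $X$ of binary sequences, then
$$2(1-\mathrm{pred_p}(X))\le\dim_{\mathrm p}(X)\le\mathcal H(\mathrm{pred_p}(X)),\tag{1.1}$$
where $\mathcal H$ is the binary entropy function. For arbitrary sets, neither bound can be improved.

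The sets for which the theory was designed, however, are classes such as NP and P/poly. Could a predictor be right on 51% of the bits of every language with small circuits, while no predictor is right on 99%? Could P/poly have dimension 1/2? Closure under reductions does not by itself rule out fractional dimension. Polynomial-time many-one lower spans can have fractional feasible dimension [1,2], and Turing lower cones can have fractional constructive dimension [17].

In this paper we answer both questions in the negative. A language $B$ is a *restriction* of a language $A$ if there are strings $u_n,v_n$ of length $O(n)$ such that $B(x)=A(u_nxv_n)$ whenever $|x|=n$. A class is *robust* if it is closed under restrictions, and also under either symmetric difference or both union and intersection. Our main theorem is that every robust class $\mathcal C$ satisfies
$$(\mathrm{pred_p}(\mathcal C),\dim_{\mathrm p}(\mathcal C))\in\{(1,0),\ (\tfrac12,1)\}.$$
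Thus prediction and gambling at an exponential rate have the same power on these classes, and each is either useless or asymptotically perfect. Closure under complement is not required, so the theorem covers NP/poly. Closure under intersection alone, or union alone, does not suffice.

The proof also applies to NP itself, at the price of linear advice. It shows that
$$\dim_{\mathrm p}(\mathrm{NP})>0\ \Longrightarrow\ \lim_{a\to\infty}\dim_{\mathrm p}(\mathrm{NP}/an)=1.$$
The advice alone does not supply this dimension, since $\dim_{\mathrm p}(\mathrm P/an)=0$ for each $a$.

We then consider gambling with no guaranteed rate of success. We show that a feasible martingale that succeeds on $X$, however slowly, and that tolerates changes to a fraction $r<\frac12$ of the bits, yields $\mathrm{pred_p}(X)\ge\frac12+r$. For a robust class and $r>0$, this forces dimension 0. It also leads to an exact formula. There is a constant $\beta$, defined in terms of p-measure, such that the sets of polynomial-time Kolmogorov complexity rate at most $\alpha>0$ have feasible dimensions with supremum $\min\{1,\alpha/\beta\}$. Hitchcock and Vinodchandran [12] asked whether dimension and rate always agree, and Nandakumar, Pulari, Akhil S, and Sarma [19] showed that they do not if one-way functions exist. Our formula gives a necessary and sufficient condition for agreement.

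Earlier zero-one laws rest on tools that are unavailable here. The laws of van Melkebeek [16] and Moser [18] for BPP use derandomization. Fortnow, Hitchcock, Pavan, Vinodchandran, and Wang [7], whose work is the closest to ours, proved zero-one laws for strong dimension within ESPACE. They use the characterization of space-bounded dimension by Kolmogorov complexity, and it is the polynomial-time version of this characterization that fails if one-way functions exist. P/poly is known to have dimension 0 for stronger gamblers, such as those with a $\Sigma_2^{\mathrm p}$ oracle [12] or with counting power [11].

Several of our ingredients are borrowed. Amplification by parity goes back to Yao [24], and Boneh and Lipton [4] applied it to learning. Amplification by monotone functions is due to O'Donnell [20], and the viewpoint of approximate list decoding is developed in [13]. Drucker [6] used the stabilization of densities across scales in a different prediction problem. Our difficulty is that a predictor must work in a fixed order, with no queries, no advice, and no control over where the hard bits lie. We overcome it by showing that a weak predictor exposes a constant fraction of almost every interval at many scales, and that these fractions together exhaust almost the whole truth table.

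We do not decide which alternative holds for P/poly. Dimension 0 would imply $\mathrm E\not\subseteq\mathrm{P/poly}$, and dimension 1 would imply $\mathrm P\ne\mathrm{NP}$ by [12]. Regan, Sivakumar, and Cai [22] showed that the dimension is 1 if there are pseudorandom generators secure against subexponential-size circuits. We also do not prove a zero-one law for NP without advice.

## 2 Preliminaries

Let $\Sigma=\{0,1\}$. We order $\Sigma^*$ by length and then lexicographically, and we identify a language with its characteristic sequence in $\Sigma^\infty$. The strings of length less than $n$ thus occupy the first $2^n-1$ positions. We write $\mathrm E=\mathrm{DTIME}(2^{O(n)})$. The class $\mathcal C/an$ is $\mathcal C$ with at most $a(n+1)$ bits of advice at length $n$. The symbol $\mathbb E$ denotes a uniform average.

**Definition** A *predictor* $\pi$ assigns a probability measure $\pi(w)$ on $\Sigma$ to each $w\in\Sigma^*$. If $b$ follows $w$, then the *success*, *loss*, and *advantage* of $\pi$ at that step are $\pi(w)(b)$, $1-\pi(w)(b)$, and $2\pi(w)(b)-1$, respectively. We write $\pi^+(A)$ and $\pi^-(A)$ for the limits superior and inferior of the mean success on the prefixes of $A$.

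A real-valued function is *feasible* if it can be approximated to within $2^{-r}$ in time polynomial in $r$ and the input length. It is *exactly feasible* if its values are rational and computable in polynomial time. The *predictability* and *lower predictability* of $X\subseteq\Sigma^\infty$ are
$$\mathrm{pred_p}(X)=\sup_\pi\inf_{A\in X}\pi^+(A),\qquad \mathrm{lpred_p}(X)=\sup_\pi\inf_{A\in X}\pi^-(A),$$
where $\pi$ ranges over feasible predictors. Both are 1 when $X$ is empty. Every feasible predictor can be uniformly approximated, to any fixed accuracy, by an exactly feasible one [8, Lemma 3.4].

**Definition** An *$s$-gale* is a function $d:\Sigma^*\to[0,\infty)$ with $d(w0)+d(w1)=2^sd(w)$. A *martingale* is a 1-gale. A gale *succeeds* on $A$ if it is unbounded on the prefixes of $A$, and *succeeds strongly* if it tends to infinity on them. The *feasible dimension* $\dim_{\mathrm p}(X)$ is the infimum of the $s$ for which some feasible $s$-gale succeeds on every member of $X$. Strong success defines the *strong dimension* $\mathrm{Dim_p}(X)$ in the same way. We write $\mu_{\mathrm p}(X)=0$ if some feasible martingale succeeds on every member of $X$.

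The dimensions of $X$ *in* E are those of $X\cap\mathrm E$. If $\dim_{\mathrm p}(X)<1$, then $\mu_{\mathrm p}(X)=0$. By the Exact Computation Lemma [15], a martingale witnessing $\mu_{\mathrm p}(X)=0$ can be taken to be positive and exactly feasible. Likewise, if $\dim_{\mathrm p}(X)<s\le1$, then there is a positive, exactly feasible martingale $d$ such that every $A\in X$ satisfies
$$d(A[0..t-1])\ge2^{(1-s)t}\quad\text{for infinitely many }t.\tag{2.1}$$

**Theorem 2.1** ([8], [2]) *The inequalities (1.1) hold for all $X\subseteq\Sigma^\infty$. They also hold with $\mathrm{lpred_p}$ and $\mathrm{Dim_p}$ in place of $\mathrm{pred_p}$ and $\dim_{\mathrm p}$.*

## 3 Prediction

This section shows how to predict a finite function accurately, given a table that is only weakly correlated with a suitable encoding of it. We begin with a form of the weighted majority algorithm [14].

**Lemma 3.1** *Let $\eta\in(0,\frac12]$ be rational. The forecasts of $M$ experts can be combined online so that, after any number $T$ of steps, the total loss exceeds that of the best expert by at most $\eta T+(\ln M)/\eta$. The combination is exactly computable in polynomial time from rational forecasts.*

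**Proof.** Give each expert initial weight 1, forecast the weighted average, and multiply an expert's weight by $1-\eta\ell$ whenever it suffers loss $\ell$. If our total loss is $L$, then the final total weight is at most $Me^{-\eta L}$. An expert with total loss $L'$ has final weight at least $e^{-\eta L'-\eta^2T}$. Comparing the two gives the bound. □

**Notation** For Boolean functions $f,f'$ on a finite set $Z$, let $\mathrm{den}(f)=\mathbb E f$ and $\mathrm{dist}(f,f')=\mathbb E|f-f'|$. For $g:\Sigma^k\to\Sigma$, define $f^g:Z^k\to\{-1,1\}$ by
$$f^g(z_1,\dots,z_k)=(-1)^{g(f(z_1),\dots,f(z_k))}.$$
A *minor* of $g$ is a function $(y_1,\dots,y_k)\mapsto g(y_{\sigma(1)},\dots,y_{\sigma(k)})$, where $\sigma$ is any map from $\{1,\dots,k\}$ to itself.

**Lemma 3.2** *Let $\eta,\gamma\in(0,\frac14)$. There exist $k$, $\tau\in(0,\eta]$, and $g:\Sigma^k\to\Sigma$ with the following property. For each $q\in[\eta,1-\eta]$ there is a minor $g_q$ of $g$ such that*
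$$\mathbb E[f^{g_q}f'^{\,g_q}]\le\gamma$$
*whenever $\mathrm{den}(f)$ and $\mathrm{den}(f')$ are within $2\tau$ of $q$ and $\mathrm{dist}(f,f')\ge\eta$. We may take $g$ to be a parity. Alternatively, we may take it to be an OR of ANDs of variables.*

**Proof.** If $g_q=g$ is the parity of an odd number $k$ of bits, then the expectation is $(1-2\,\mathrm{dist}(f,f'))^k\le(1-2\eta)^k$. So we take $k$ large and $\tau=\eta$.

For the second choice, let $w$ be a large integer, $\tau=w^{-2}$, and $T_q=\lceil q^{-w}\ln2\rceil$. Let $g$ be the OR of $T_\eta$ conjunctions on disjoint sets of $w$ variables. Let $g_q$ be the OR of the first $T_q$ of them. This is a minor of $g$, obtained by repeating the first conjunction.

Let $a,a',a''$ be the densities of $f$, $f'$, and $f\wedge f'$. By inclusion-exclusion,
$$\mathbb E[f^{g_q}f'^{\,g_q}]=4(1-a^w-a'^{\,w}+a''^{\,w})^{T_q}-2(1-a^w)^{T_q}-2(1-a'^{\,w})^{T_q}+1.$$
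We have $a''=(a+a'-\mathrm{dist}(f,f'))/2\le q+2\tau-\eta/2$, so $a''/q\le1-\eta/4$ for large $w$. Also, $a/q$ and $a'/q$ are within $2/(\eta w^2)$ of 1. Hence, as $w\to\infty$, we have
$$T_q\to\infty,\qquad T_qa^w\to\ln2,\qquad T_qa'^{\,w}\to\ln2,\qquad T_qa''^{\,w}\to0,$$
uniformly in $q$, $f$, and $f'$. The expectation therefore tends uniformly to $1-1-1+1=0$. □

**Lemma 3.3** (Decoding Lemma) *Fix rationals $\eta,\theta\in(0,\frac14)$, and let $k,\tau,g$ be given by Lemma 3.2 with $\gamma=\theta^2/32$. To each rational $q$, minor $g'$ of $g$, finite ordered set $Z$, and rational table $h:Z^k\to[-1,1]$, we can assign a predictor $D(q,g',h)$ for the successive values of an unknown function $f:Z\to\Sigma$, with the following properties.*

*(1) Its forecasts are exactly computable in time polynomial in the size of $(q,h)$.*

*(2) If $|Z|$ exceeds a fixed constant, $q\in[\eta,1-\eta]$, $|\mathrm{den}(f)-q|\le\tau$, and $\mathbb E[hf^{g_q}]\ge\theta/2$, then $D(q,g_q,h)$ has mean loss at most $4\eta$ on $f$.*

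**Proof.** Let $s$ be a large constant. If $|Z|<s^2$, we forecast $\frac12$ throughout. Otherwise, for each $s$-element set $S\subseteq Z$, let $F_S$ consist of all $\varphi:S\to\Sigma$ with
$$|\mathrm{den}(\varphi)-q|\le2\tau\quad\text{and}\quad\mathbb E_{S^k}[h\varphi^{g'}]\ge\theta/4.$$
Greedily choose a maximal subset $\Lambda_S\subseteq F_S$ whose members are pairwise at distance at least $\eta$. Let $D_S$ predict $f$ along $S$ by applying Lemma 3.1 to the experts in $\Lambda_S$. If $\Lambda_S$ is empty, $D_S$ forecasts $\frac12$.

The forecast of $D(q,g',h)$ at $z$ is the average of the forecasts of $D_S$ at $z$ over all $S\ni z$. This uses only earlier values of $f$. There are at most $|Z|^s$ sets $S$, so (1) holds.

Now assume the hypotheses of (2), with $g'=g_q$. If $M=|\Lambda_S|$, then the Cauchy–Schwarz inequality and Lemma 3.2 give
$$\frac{M\theta}4\le\mathbb E_{S^k}\Big[h\sum_{\varphi\in\Lambda_S}\varphi^{g_q}\Big]\le\sqrt{M+M^2\theta^2/32},$$
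whence $M\le32/\theta^2$. If $f|_S\in F_S$, then by maximality some expert is within distance $\eta$ of $f|_S$. In that case the mean loss of $D_S$ on $S$ is at most $2\eta+\ln(32/\theta^2)/(\eta s)$, which is at most $3\eta$ for large $s$.

We claim that $f|_S\in F_S$ for all but a fraction $\eta$ of the sets $S$. Draw $z_1,\dots,z_s$ independently from $Z$. The average of the $f(z_i)$ has mean $\mathrm{den}(f)$ and variance at most $1/s$. Let $V$ be the average of $(hf^{g_q})(z_{i_1},\dots,z_{i_k})$ over all index tuples in $\{1,\dots,s\}^k$. At most a fraction $k^2/(2s)$ of these tuples repeat an index, so $V$ has mean at least $\theta/2-k^2/s$. At most a fraction $k^2/s$ of the pairs of tuples share an index, so $V$ has variance at most $k^2/s$.

For large $s$, Chebyshev's inequality now shows that, with probability at least $1-\eta/2$, the sample density is within $\tau$ of $\mathrm{den}(f)$ and $V\ge\theta/4$. The $z_i$ are distinct with probability at least $\frac12$. Conditioning on this event proves the claim.

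The mean loss of $D(q,g_q,h)$ on $Z$ is the average over $S$ of the mean loss of $D_S$ on $S$. It is therefore at most $3\eta+\eta$. □

## 4 Dimension

**Definition** A language $B$ is a *$c$-restriction* of $A$ if there are strings $u_n,v_n$ with $|u_nv_n|\le cn$ such that $B(x)=A(u_nxv_n)$ for all $n$ and all $x\in\Sigma^n$. A *restriction* is a $c$-restriction for some $c$. A class is *robust* if it is closed under restrictions, and also under either symmetric difference or both union and intersection.

Restricting a circuit only hardwires some of its inputs. Hence $\mathrm{SIZE}(2^{o(n)})$, P/poly, and the nonuniform classes NC¹, TC⁰, and ACC⁰ are robust. So is $\mathcal C/\mathrm{poly}$ whenever $\mathcal C$ is closed under polynomial-time many-one reductions and has one of the two Boolean closure properties. This includes $\mathcal C=\mathrm{NP}$, coNP, PH, ⊕P, and PSPACE.

**Theorem 4.1** (Main Theorem) *Let $\mathcal C$ be a robust class, and let $X$ be $\mathcal C$ or $\mathcal C\cap\mathrm E$. Then one of the following holds.*

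*(1) $\mathrm{pred_p}(X)=1$ and $\dim_{\mathrm p}(X)=0$.*

*(2) $\mathrm{pred_p}(X)=\frac12$ and $\dim_{\mathrm p}(X)=1$.*

*The pair $(\mathrm{lpred_p}(X),\mathrm{Dim_p}(X))$ is likewise either $(1,0)$ or $(\frac12,1)$.*

We derive this from a statement about individual languages.

**Theorem 4.2** *For all $\epsilon,\delta\in(0,\frac12)$ there exist $c$, $k$, and $g:\Sigma^k\to\Sigma$ with the following property. For every feasible predictor $\pi$ there is a feasible predictor $\rho$ such that every language $A$ has $c$-restrictions $B_1,\dots,B_k$ for which the language $B=g(B_1,\dots,B_k)$ satisfies*

*(1) $\pi^+(B)>\frac12+\epsilon\ \Rightarrow\ \rho^+(A)\ge1-\delta$,*

*(2) $\pi^-(B)>\frac12+\epsilon\ \Rightarrow\ \rho^-(A)\ge1-\delta$,*

*(3) $A\in\mathrm E\ \Rightarrow\ B\in\mathrm E$.*

*We may take $g$ to be a parity. Alternatively, we may take it to be an OR of ANDs of variables.*

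By decreasing $\epsilon$ and approximating $\pi$, we may assume that $\epsilon$ is rational and $\pi$ is exactly feasible. We fix the following constants in order. None of them depends on $\pi$ or $A$.

- A positive rational $\eta\le\delta/14$.
- An integer $R\ge2$ with $2^R\ge2/\epsilon$, and $\theta=\epsilon2^{-R}$.
- The objects $k,\tau,g$ of Lemma 3.3.
- An integer $J$ with $2(1+\tau^{-2})/(\theta J)\le\eta$.
- An integer $c\ge2R(J+1)$ with $2^{-c}\le\eta$.

**Construction 4.3** *For $|x|<R$, put $B_j(x)=A(x)$ for all $j$. Stage $i\ge1$ defines $B$ on the strings $x$ with $iR\le|x|<n$, where $n=(i+1)R$. For these $x$, let*
$$\hat x=0^{\,n-|x|-1}1x\in\Sigma^n.$$
*The map $x\mapsto\hat x$ preserves order.*

*A* choice *for stage $i$ is a tuple $(u,z_1,\dots,z_k)$ of strings in which the $z_j$ have a common length and $ci\le|u|+n+|z_1|<c(i+1)$. Its* table *lists the bits*
$$g\big(A(u\hat xz_1),\dots,A(u\hat xz_k)\big)$$
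*in order of $x$. We say that $\pi$* wins *the choice if, when this table is appended to the part of $B$ already defined, $\pi$ has total advantage at least $\theta2^n=\epsilon2^{iR}$ on some initial segment of the table.*

*Select the first choice that $\pi$ does not win. If $\pi$ wins every choice, select the first choice and call the stage* forced. *Put $B_j(x)=A(u\hat xz_j)$ for the selected choice.*

Each $B_j$ is a $c$-restriction of $A$, because $c(i+1)\le2ci\le c|x|$ at stage $i$.

**Observation 4.4** *The stages before stage $i$ can be carried out in time $2^{O(i)}$, given $A$ on the strings of length less than $ci$. In particular, $A\in\mathrm E$ implies $B\in\mathrm E$.*

**Lemma 4.5** *If $\pi^+(B)>\frac12+\epsilon$, then infinitely many stages are forced. If $\pi^-(B)>\frac12+\epsilon$, then all but finitely many stages are forced.*

**Proof.** A total advantage of at most $2\epsilon t$ on a prefix of length $t$ means a mean success of at most $\frac12+\epsilon$.

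Suppose that only finitely many stages are forced. A prefix of $B$ ending in stage $i$ has length $t\ge2^{iR}$. The total advantage on it is at most
$$O(1)+\epsilon\sum_{i'\le i}2^{i'R}\le O(1)+2\epsilon t,$$
so $\pi^+(B)\le\frac12+\epsilon$.

Next, suppose that stage $i$ is not forced. The prefix ending with that stage has length $t=2^{(i+1)R}-1\ge2^{iR}/\epsilon$. The total advantage on it is at most $2^{iR}+\epsilon2^{iR}\le2\epsilon t$. If there are infinitely many such stages, then $\pi^-(B)\le\frac12+\epsilon$. □

We now define $\rho$. Fix a length $m\ge c$, and let $i=\lfloor m/c\rfloor$ and $n=(i+1)R$. Then $(J+1)n\le m\le cn$.

For $0\le j\le J$, a *node* at level $j$ is a string $u\in\Sigma^{jn}$. It represents the interval of $\Sigma^m$ consisting of the extensions of $u$, and it carries the function $f_u(z)=A(uz)$ on $\Sigma^{m-jn}$. If $j<J$, its *children* are the nodes $uy$ with $y\in\Sigma^n$. The nodes at level $J$ are the *leaves*. Every node represents at least $2^n$ strings.

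Given a choice for stage $i$, the *stake* at $x$ is $\pi(w)(0)-\pi(w)(1)$, where $w$ is the part of $B$ before stage $i$ followed by the table entries before $x$. The stake is set to 0, however, if the advantage on some initial segment of those earlier entries has already reached $\theta2^n$. Thus, whenever $\pi$ wins the choice,
$$\sum_x(\text{stake at }x)\,(-1)^{\text{entry at }x}\ge\theta2^n.\tag{4.1}$$

**Construction 4.6** *Let $uy$ be a child of $u$, let $Z$ be the domain of $f_{uy}$, and let $g'$ be the minor of $g$ given by a map $\sigma$. Define $h_{uy,g'}:Z^k\to[-1,1]$ as follows. If $y=\hat x$ for a string $x$ of stage $i$, then $h_{uy,g'}(z_1,\dots,z_k)$ is the stake at $x$ for the choice $(u,z_{\sigma(1)},\dots,z_{\sigma(k)})$. For all other $y$, let $h_{uy,g'}=0$.*

*The* experts *of the node $uy$ are the two constant predictors and the predictors $D(q,g',h_{uy,g'})$, where $g'$ is a minor of $g$ and $q\in[0,1]$ is a multiple of $2^{-m}$. Each of them is run on the whole of $f_{uy}$.*

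*Within each leaf, $\rho$ starts the algorithm of Lemma 3.1 afresh, using the experts of the $J$ nodes at levels $1,\dots,J$ that contain this leaf. At lengths $m<c$, it forecasts $\frac12$.*

The predictor $\rho$ never needs a bit that it has not seen. By Observation 4.4, the part of $B$ before stage $i$ is determined by $A$ below length $m$. Apart from that, $h_{uy,g'}$ depends only on the functions $f_{uy'}$ with $y'<y$. All the computations take time $2^{O(m)}$, and the prefix already seen has length at least $2^m-1$. Hence Construction 4.6 defines a single feasible predictor, independent of $A$.

**Lemma 4.7** *If $i$ is sufficiently large and stage $i$ is forced, then $\rho$ has mean loss at most $7\eta$ on $A$ at each length $m$ with $ci\le m<c(i+1)$.*

**Proof.** Call a node $uy$ *good* if one of its experts has mean loss at most $4\eta$ on $f_{uy}$. Call it *irregular* if $|\mathrm{den}(f_{uy})-\mathrm{den}(f_u)|>\tau$. We claim that, for each node $u$ that is not a leaf, at least a fraction $\theta/2$ of its children are good or irregular.

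Let $q=\mathrm{den}(f_u)$, which is a multiple of $2^{-m}$. If $q\notin[\eta,1-\eta]$, then a constant predictor has mean loss at most $\eta+\tau\le2\eta$ on every child that is not irregular, and the claim holds.

Suppose instead that $q\in[\eta,1-\eta]$, and let $\sigma$ give the minor $g_q$. Since the stage is forced, (4.1) holds for every choice $(u,z_{\sigma(1)},\dots,z_{\sigma(k)})$ with $z_1,\dots,z_k\in\Sigma^{m-|u|-n}$. Averaging over the $z_j$ gives
$$\mathbb E_{y\in\Sigma^n}\,\mathbb E\big[h_{uy,g_q}\,f_{uy}^{\,g_q}\big]\ge\theta.$$
The inner average is at most 1, so it is at least $\theta/2$ for at least a fraction $\theta/2$ of the strings $y$. By Lemma 3.3, each such child is good unless it is irregular. This proves the claim.

Let $a_j$ be the fraction of nodes at level $j$ that are not good and have no good ancestor, so that $1=a_0\ge a_1\ge\dots\ge a_J$. Let $b_j$ be the fraction of nodes at level $j$ that are irregular. The claim gives
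$$a_j\le(1-\theta/2)a_{j-1}+b_j.\tag{4.2}$$
Let $P_j$ be the density of the level-$j$ node containing a uniformly random leaf. The density of a node is the average of the densities of its children, so
$$\tau^2\sum_{j=1}^Jb_j\le\sum_{j=1}^J\mathbb E(P_j-P_{j-1})^2=\mathbb EP_J^2-P_0^2\le1.$$
Summing (4.2) over $j$ now yields $(\theta/2)Ja_J\le1+\tau^{-2}$. Hence $a_J\le\eta$.

The good nodes that have no good ancestor are disjoint, and they cover all but a fraction $a_J$ of the leaves. For each of these nodes, fix an expert witnessing that it is good. Compare $\rho$ with that expert in every leaf below the node.

A leaf has $2^{O(m)}$ experts and at least $2^n\ge2^{m/c}$ strings. By Lemma 3.1, the excess mean loss of $\rho$ in each leaf is therefore at most $2\eta$ when $i$ is large. The mean loss of $\rho$ at length $m$ is thus at most $4\eta+2\eta+a_J\le7\eta$. □

**Proof of Theorem 4.2.** Part (3) is contained in Observation 4.4.

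Under the hypothesis of (1), infinitely many stages $i$ are forced. For large such $i$, the mean loss of $\rho$ on the strings of length less than $c(i+1)$ is at most $2^{-c}+7\eta\le\delta$.

Under the hypothesis of (2), Lemma 4.7 applies at all large lengths. For $2^m\le t<2^{m+1}$, the total loss on the first $t$ bits of $A$ is then at most $O(1)+7\eta2^{m+1}\le O(1)+\delta t$. □

**Proof of Theorem 4.1.** If $\mathrm{pred_p}(X)=\frac12$, then Theorem 2.1 gives $\dim_{\mathrm p}(X)=1$. Otherwise there are $\epsilon>0$ and a feasible $\pi$ with $\pi^+(B)>\frac12+\epsilon$ for all $B\in X$.

Given $\delta$, apply Theorem 4.2 with a function $g$ of the kind under which $\mathcal C$ is closed. For every $A\in X$, the resulting language $B$ lies in $X$, so $\rho^+(A)\ge1-\delta$. Thus $\mathrm{pred_p}(X)=1$, and Theorem 2.1 gives $\dim_{\mathrm p}(X)=0$. The argument for strong dimension is the same, using part (2) of Theorem 4.2. □

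In case (1) of Theorem 4.1, deterministic predictors suffice, since rounding a rational forecast to the likelier bit at most doubles the loss.

The constants in Theorem 4.2 do not depend on the running time of $\pi$. This gives a consequence for uniform classes.

**Corollary 4.8** *Let $\mathcal C$ be closed under polynomial-time many-one reductions, and also under either symmetric difference or both union and intersection. If $\dim_{\mathrm p}(\mathcal C)>0$, then*
$$\lim_{a\to\infty}\dim_{\mathrm p}(\mathcal C/an)=1.$$
*The same implication holds for $\mathrm{Dim_p}$. In particular, both hold for $\mathcal C=\mathrm{NP}$.*

**Proof.** By Theorem 2.1, $\mathrm{pred_p}(\mathcal C)<1-\delta$ for some $\delta>0$. Given $\epsilon$, apply Theorem 4.2. For each feasible $\pi$, some $A\in\mathcal C$ has $\rho^+(A)<1-\delta$, so the corresponding $B$ has $\pi^+(B)\le\frac12+\epsilon$.

The strings defining $B_1,\dots,B_k$ can be supplied as advice. Hence $B\in\mathcal C/an$ for a constant $a$ that depends only on $c$ and $k$. It follows that $\mathrm{pred_p}(\mathcal C/an)\le\frac12+\epsilon$, and so $\dim_{\mathrm p}(\mathcal C/an)\ge1-2\epsilon$. The strong case is identical. □

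For comparison, $\dim_{\mathrm p}(\mathrm P/an)=0$ for every $a$. To see this, apply Lemma 3.1 at length $n$ to the first $n$ machines, each run for $2^n$ steps with every possible advice string.

The next example shows that the Boolean closure hypothesis cannot be weakened to closure under intersection. Taking complements gives the same conclusion for union.

**Example 4.9** For $q\in(0,\frac12)$, let $X_q$ consist of the languages all of whose restrictions $B$ satisfy $\limsup_n2^{-n}|B\cap\Sigma^n|\le q$. This class is closed under restrictions and intersection. Always predicting 0 shows that $\dim_{\mathrm p}(X_q)\le\mathcal H(q)$.

Now put each string into $A$ independently with probability $q$. For fixed $c$, there are only $2^{O(n)}$ pairs $(u_n,v_n)$, so Hoeffding's inequality and the Borel–Cantelli lemma give $A\in X_q$ almost surely. A set of probability 1 for this distribution has Hausdorff dimension at least $\mathcal H(q)$ [3]. Hence $\dim_{\mathrm p}(X_q)=\mathcal H(q)$.

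## 5 Prediction versus Measure

A martingale can succeed by exploiting a sparse set of bits, so p-measure 0 does not imply any predictability above $\frac12$. This changes if the martingale tolerates errors.

**Definition** The *$r$-neighborhood* $N_r(X)$ of $X\subseteq\Sigma^\infty$ consists of the sequences that differ from some member of $X$ on a set of positions of upper density at most $r$.

Greenberg, Miller, Shen, and Westrick [9] showed, using Kolmogorov complexity, that sequences of high constructive dimension are close to random sequences. The following theorem is a feasible counterpart of this. Its proof balances wins against losses in the manner of Ville [23].

**Theorem 5.1** *If $0<r<\frac12$ and $\mu_{\mathrm p}(N_r(X))=0$, then $\mathrm{pred_p}(X)\ge\frac12+r$.*

**Proof.** Let $d$ be a positive, exactly feasible martingale that succeeds on $N_r(X)$, and fix a rational $\eta\in(0,\frac12)$. After each string, $d$ *favors* one bit with some stake $\xi\in[0,1)$. Its capital is multiplied by $1+\xi$ if that bit comes next, and by $1-\xi$ otherwise. Given any sequence $A$, we construct online a sequence $B$ on which $d$ is bounded.

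Let $B[0]=A[0]$. For $L\ge1$, block $L$ consists of the positions $t$ with $L^2\le t<(L+1)^2$. Within this block, if the stake of $d$ on the current prefix of $B$ is at most $L^{-3}$, we copy the next bit of $A$. Otherwise the step has *type* $j$, where
$$(1+\eta)^{-j-1}<\xi\le(1+\eta)^{-j}.$$
There are $O(\log L)$ types.

Each type has a *score*, which is 0 at the start of the block. At a step of that type, the score rises by $1+\eta$ if $B$ receives the favored bit, and falls by 1 otherwise. We copy the bit of $A$ unless doing so would make the score positive, in which case we flip it.

Scores are never positive. Since $\ln(1\pm\xi)\le\pm\xi$, the steps of type $j$ in a block increase $\ln d$ by at most $(1+\eta)^{-j-1}$ times their final score, which is at most 0. The small stakes contribute at most $\sum_L(2L+1)L^{-3}<\infty$ in all. So $d$ is bounded on $B$. If $A\in X$, it follows that the flips have upper density greater than $r$.

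We next convert flips into correct predictions of $A$. Consider one type in block $L$, with $T$ steps and $F\ge1$ flips. Suppose that the last flip occurs at the $t$-th of these steps. Among the first $t$ of these steps, let $G$ be the number at which $A$ has the favored bit, minus the number at which it does not. Copying at step $t$ would have made the score positive, and each earlier flip lowered it by $2+\eta$. Therefore
$$G+\eta T-2(F-1)>0.$$
The expert that predicts the favored bit for the first $t$ steps of this type, and then forecasts $\frac12$, has total success
$$T/2+G/2\ge T/2+F-1-\eta T/2.$$
When $F=0$, the expert with $t=0$ meets the same bound.

Let $\pi$ apply Lemma 3.1 separately to each type in each block, with the experts $t=0,\dots,2L+1$. At the remaining steps, let it forecast $\frac12$. The type and the favored bit of a step are computable in polynomial time from the preceding bits of $A$, so $\pi$ is feasible. If block $L$ contains $F_L$ flips, then the total success of $\pi$ in that block is at least
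$$(\tfrac12-2\eta)(2L+1)+F_L-O(\log^2L).$$
Sum over the blocks, noting that an unfinished block is a vanishing fraction of a prefix. This gives $\pi^+(A)\ge\frac12+r-2\eta$ for all $A\in X$. Since $\eta$ is arbitrary, the theorem follows. □

**Corollary 5.2**

*(1) If $\mathcal C$ is robust and $\mu_{\mathrm p}(N_r(\mathcal C))=0$ for some $r>0$, then $\dim_{\mathrm p}(\mathcal C)=0$.*

*(2) If $\mu_{\mathrm p}(\mathrm{SIZE}(\alpha2^n/n))=0$ for some $\alpha>0$, then $\mathrm{SIZE}(2^{o(n)})$ and $\mathrm{P/poly}$ have predictability 1 and feasible dimension 0.*

**Proof.** Part (1) follows from Theorems 5.1 and 4.1.

For (2), we use the following bound [21]. For fixed $q\in(0,\frac12)$ and large $n$, every $n$-ary Boolean function with at most $q2^n$ ones has a circuit of size $O(\mathcal H(q)2^n/n)$, where the implied constant is absolute. A set of upper density at most $r$ contains at most $3r2^n$ strings of each large length $n$. Hence $N_r(\mathrm{SIZE}(2^{o(n)}))\subseteq\mathrm{SIZE}(\alpha2^n/n)$ for small $r>0$, and (1) applies. □

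We do not know whether $\mu_{\mathrm p}(\mathrm{P/poly})=0$ alone implies $\dim_{\mathrm p}(\mathrm{P/poly})=0$. For classes defined by compressibility, however, Theorem 5.1 allows us to recover dimension from measure exactly.

**Definition** ([12]) Fix a universal machine with polynomial simulation overhead. Let $K^j(w)$ be the length of a shortest program that prints $w$ within $|w|^j$ steps. The *polynomial-time Kolmogorov complexity rate* of $X$ is
$$\mathcal K(X)=\inf_j\ \sup_{A\in X}\ \liminf_{t\to\infty}\frac{K^j(A[0..t-1])}t.$$

It is known that $\mathcal K(X)\le\dim_{\mathrm p}(X)$ for all $X$ [12]. Let $\beta\in[0,1]$ be the supremum of those $\alpha\ge0$ for which every set of rate at most $\alpha$ has p-measure 0. If there is no such $\alpha$, let $\beta=0$.

The upper bound in the next theorem is an extraction argument. Related arguments appear in [5,7], and a connection between estimating time-bounded Kolmogorov complexity and inductive inference appears in [10]. Theorem 5.1 is what allows us to start from a hypothesis of measure 0.

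**Theorem 5.3** *For every $\alpha\in(0,1]$,*
$$\sup\{\dim_{\mathrm p}(X)\mid\mathcal K(X)\le\alpha\}=\min\{1,\alpha/\beta\},$$
*where $\alpha/0=\infty$.*

**Proof.** For the lower bound, let $\beta'>\beta$. There is a set $Y$ with $\mathcal K(Y)\le\beta'$ that does not have p-measure 0. Choose a positive rational $a/b\le\min\{1,\alpha/\beta'\}$. Form $X$ by inserting $b-a$ zeros after every $a$ bits of each member of $Y$. Then $\mathcal K(X)\le\alpha$.

Suppose that $\dim_{\mathrm p}(X)<s<a/b$, and take a martingale as in (2.1). Each inserted zero at most doubles its capital. Making the same proportional bets on the original bits alone therefore gives a feasible martingale whose capital on each member of $Y$ reaches $2^{(a/b-s)t-O(1)}$ for infinitely many $t$. This contradicts the choice of $Y$. So $\dim_{\mathrm p}(X)\ge a/b$, and the lower bound follows.

For the upper bound, we may assume that $\alpha<\beta$. Let $\mathcal K(X)\le\alpha$, and fix rationals $s,s'$ with $\alpha/\beta<s<s'$. We show that $\dim_{\mathrm p}(X)\le s'$. Choose $\alpha'>\alpha$ and $\beta'<\beta$ with $\alpha'/s<\beta'$. Write
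$$Y(j,\gamma)=\{A\mid\liminf_tK^j(A[0..t-1])/t<\gamma\},$$
and choose $j\ge1$ with $X\subseteq Y(j,\alpha')$. Choose $j'$ so large that the universal machine simulates $O(t^{j+1})$ steps of any fixed machine within $t^{j'}$ steps, for all large $t$. Let $Y=Y(j',\beta')$.

Encoding the set of changed positions gives $\mathcal K(N_r(Y))\le\beta'+\mathcal H(r)$, which is less than $\beta$ for small $r>0$. Theorems 5.1 and 2.1 then give $\dim_{\mathrm p}(Y)<1$. By (2.1), there are $\kappa>0$ and a positive, exactly feasible martingale $d$ such that every $B\in Y$ satisfies
$$d(B[0..t-1])\ge2^{\kappa t}\quad\text{for infinitely many }t.\tag{5.1}$$
Fix an integer $b$ so large that
$$\frac{\log_2(2b+2)}b<s'-s,\qquad\frac1{sb}<\kappa,\qquad\alpha'+\frac{2\lceil\log_2(b+2)\rceil}b<s\beta'.\tag{5.2}$$

For each $1\le\ell\le b$, there are maps $e_{\ell,1},\dots,e_{\ell,b+2}:\Sigma^b\to\Sigma^\ell$ with the following property. For every $T\subseteq\Sigma^\ell$ with $|T|\le2^{\ell-1}$, fewer than $2^\ell$ strings are sent into $T$ by all $b+2$ maps. Indeed, a union bound over $T$ and over the sets of $2^\ell$ strings shows that random maps fail with probability at most $2^{2^\ell}2^{b2^\ell}2^{-(b+2)2^\ell}<1$. Fix such maps, and let each $e_{0,i}$ output the empty string.

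Read a sequence $A$ in blocks of $b$ bits, and build an output string $w$, initially empty. On reading a block $v$, let $\ell(v)$ be the largest $\ell\le b$ such that
$$d(w\,e_{\ell,i}(v))\le2d(w)\quad\text{for some }i.$$
Append $e_{\ell(v),i}(v)$ for the least such $i$. Let $w_M$ be the output after $M$ blocks.

At most half of the strings $y$ of any given length satisfy $d(wy)>2d(w)$. So, for fixed $w$, at most $2^{\ell+1}$ blocks $v$ have $\ell(v)=\ell$. Consequently $\sum_v2^{-\ell(v)}\le2b+2$. Give each possible next block $v$ a conditional probability proportional to $2^{-\ell(v)}$. This defines a feasible probability measure $\nu$ on $\Sigma^\infty$ with
$$\nu(A[0..Mb-1])\ge2^{-|w_M|}(2b+2)^{-M}.$$
We claim that the feasible $s'$-gale $x\mapsto2^{s'|x|}\nu(x)$ succeeds on every $A\in X$.

Suppose that it fails on some $A\in X$. By the first inequality in (5.2), $|w_M|\ge sMb$ for all large $M$. The outputs thus converge to an infinite sequence $B$. For large $M$ and $|w_M|\le t\le|w_{M+1}|$, we have
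$$d(B[0..t-1])\le2^{M+b}d(\lambda)\le2^{t/(sb)+b}d(\lambda),$$
where $\lambda$ is the empty string. By the second inequality in (5.2), $B$ violates (5.1). Hence $B\notin Y$.

On the other hand, for infinitely many $t$, a program of length less than $\alpha't$ prints $A[0..t-1]$ within $t^j$ steps. Let $M=\lfloor t/b\rfloor$. This program, together with the pair $(\ell,i)$ used for each block, describes $w_M$ in
$$\alpha't+2M\lceil\log_2(b+2)\rceil+O(\log t)$$
bits. Decoding this description does not involve $d$, and it takes $O(|w_M|^{j+1})$ steps. The third inequality in (5.2) now gives $B\in Y$, a contradiction. □

**Corollary 5.4** *The equality $\dim_{\mathrm p}(X)=\mathcal K(X)$ holds for all $X\subseteq\Sigma^\infty$ if and only if every $X$ with $\mathcal K(X)<1$ has p-measure 0.*

**Proof.** The second condition says that $\beta=1$. In that case Theorem 5.3 gives $\dim_{\mathrm p}(X)\le\mathcal K(X)$ for all $X$, and the reverse inequality is from [12]. Conversely, if the equality always holds, then every set of rate less than 1 has dimension less than 1, and hence has p-measure 0. □
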